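# Activizing Empirical Risk Minimization under Arbitrary Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Without label noise, every passive learner for a VC class can be turned into an active learner that needs a vanishing fraction of its labels. With noise this is false, and Hanneke (2012) conjectured that it remains true for empirical risk minimization (ERM). We prove the conjecture for every class of finite star number and for intervals, with no assumption on the distribution. We also prove it for halfspaces under log-concave marginals and arbitrary labels. The comparison is with the actual learning curve of ERM on the given distribution, which can lie far below the usual upper bounds. The main obstacle is a region of pure noise, which keeps the disagreement region large and cannot be recognized with certainty from finitely many labels. Our learner weights examples by the inverse square root of their sampling rate, which makes a wrong guess about this region harmless. The factor saved can grow arbitrarily slowly, even for thresholds.

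## 1 Introduction

An active learner chooses which examples to have labeled. The natural benchmark is ERM on randomly labeled examples. One would like to match its accuracy with an asymptotically negligible share of its labels, on every fixed distribution.

Most guarantees for noisy active learning compare two upper bounds. Such a comparison says little about a particular distribution, where ERM may be much better than its bound. For instance, when many classifiers are optimal, ERM may only rarely land near a suboptimal one. Its expected excess error can then be far too small to measure, so validation cannot tell us whether we have matched it.

If the disagreement region of the nearly optimal classifiers shrinks to a null set, we can simulate ERM by labeling only that region. Otherwise we must also stop labeling regions where the labels appear to be fair coins. Any finite sample can be wrong about these regions. To control the damage, we use the following known property of penalized minimization. Write $\operatorname{osc}(Z)=\sup Z-\inf Z$.

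**Lemma 1.** *If $f$ minimizes $F$ and $f'$ minimizes $F+W+Z$ over the same set, then $W(f')\le W(f)+\operatorname{osc}(Z)$.*

*Proof.* Add $F(f)\le F(f')$ to $(F+W+Z)(f')\le(F+W+Z)(f)$. ∎

With square-root weights, sampling a region more densely adds a penalty equal to a multiple of the excess error on that region, and it leaves the law of the fluctuations nearly unchanged. By Lemma 1, the excess error on that region can hardly increase, whatever happens elsewhere. A small additive error remains, which we remove by simulating ERM locally.

Theorem 1 combines these two steps. It establishes Hanneke's conjecture for the classes named in the abstract. To our knowledge, the conjecture was not previously known even for thresholds. We make no claim for arbitrary VC classes.

## 2 The Activized Learning Setting

Let $P$ be a distribution on $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is a standard Borel space. Let $P_X$ be its marginal and let $\mu(x)=\mathbb E[Y\mid X=x]$. Let $\mathcal C$ be a class of finite VC dimension $v$. Write
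$$\operatorname{er}(h)=P(h(X)\ne Y),\qquad \nu=\inf_{h\in\mathcal C}\operatorname{er}(h),\qquad \mathcal C_\varepsilon=\{h\in\mathcal C:\operatorname{er}(h)\le\nu+\varepsilon\}.$$
Let $d(h,h')=P_X(h\ne h')$, and let $B(h,s)$ be the closed $d$-ball in $\mathcal C$. For $V\subseteq\mathcal C$, the disagreement region $\operatorname{DIS}(V)$ is the set of points on which two members of $V$ differ.

We make the usual measurability assumption that every member of $\mathcal C$ is a pointwise limit of members of a fixed countable subclass. Passing to this subclass changes neither $\nu$ nor the minimal empirical error, so we take $\mathcal C$ to be countable. ERM returns the first empirical minimizer in a fixed enumeration. Its learning curve is
$$\mathcal E(n)=\sup_{n'\ge n}\ \mathbb E[\operatorname{er}(\mathrm{ERM}_{n'})]-\nu .$$

An active learner sees an infinite i.i.d. unlabeled sequence, requests at most $n$ labels, and returns any classifier. The unlabeled sequence determines $P_X$, so we treat $P_X$ as known. The label complexity $\Lambda_{\mathcal A}(\varepsilon)$ of a learner $\mathcal A$ is the least $n$ such that its expected error is at most $\nu+\varepsilon$ for all budgets of at least $n$.

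**Definition 1** (Hanneke, 2012). The learner $\mathcal A$ *activizes* ERM on $P$ if the following holds. For every finite function $\Lambda\ge\Lambda_{\mathrm{ERM}}$ that grows faster than every power of $\log(1/\varepsilon)$, there is a constant $c$ with $\Lambda_{\mathcal A}(c\varepsilon)=o(\Lambda(\varepsilon))$ as $\varepsilon\to0$.

Conjecture 23 of Hanneke (2012) asserts that for every VC class, some active learner activizes some ERM algorithm on every $P$.

**Example 1.** Take thresholds on $[0,1]$ with the uniform marginal. Suppose that $\mu$ is negative on the left third, zero on the middle third, and positive on the right third. Any version space that retains the optimal thresholds has a disagreement region of mass at least $1/3$. Labeling only this region saves at most a factor of $3$. Moreover, no fixed budget suffices to tell this distribution from all those with a small nonzero $\mu$ on the middle third.

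## 3 Regular Distributions

Two kinds of distribution can be handled by a simple test.

**Definition 2** (easy). The distribution $P$ is *easy* if the Bayes risk is less than $\nu$, or if a constant classifier has error $\nu$.

For the others we need some control of the nearly optimal classifiers.

**Definition 3** (regular). The distribution $P$ is *regular* if there are $\varepsilon_0>0$ and $\theta\ge1$ with the following properties.

- **(A)** For all $h\in\mathcal C_{\varepsilon_0}$ and $s>0$, we have $P_X(\operatorname{DIS}(B(h,s)\cap\mathcal C_{\varepsilon_0}))\le\theta s$.
- **(B)** For every measurable $F\subseteq\mathcal X$,
$$\lim_{s\to0}\ \sup_{h\in\mathcal C_{\varepsilon_0}}P_X\Big(F\cap\operatorname{DIS}\big(\{h'\in\mathcal C_{\varepsilon_0}:P_X(F\cap\{h'\ne h\})\le s\}\big)\Big)=0 .$$

Property (A) bounds the disagreement coefficient of Hanneke (2007). Neither property limits the amount of noise or the number of optimal classifiers.

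The *star number* of a class is the largest $k$ for which there are points $x_1,\dots,x_k$ and classifiers $h_0,\dots,h_k$ such that, among these points, $h_i$ differs from $h_0$ exactly at $x_i$. It is at least the VC dimension. It is finite for thresholds and for decision stumps in $\mathbb R^p$, and it is infinite for intervals.

**Lemma 2.** *In each of the following cases, $P$ is easy or regular.*

1. *$\mathcal C$ has finite star number, and $P$ is arbitrary.*
2. *$\mathcal C$ is the class of intervals on the line, and $P$ is arbitrary.*
3. *$\mathcal C$ is the class of halfspaces in $\mathbb R^p$. The marginal has a density that is bounded by $Ae^{-\alpha|x|}$ for some $A,\alpha>0$, and is continuous and positive on an open convex set of full measure.*

Case 3 includes all log-concave densities and all finite mixtures of nondegenerate Gaussians. We prove Lemma 2 in Appendix A.

## 4 Main Result

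Theorem 1 says that $n$ label requests are eventually worth any constant multiple of $n$ examples given to ERM.

**Theorem 1.** *For every VC class $\mathcal C$, there are an active learner $\mathcal A$ and a constant $a>0$ with the following property. If $P$ is easy or regular, then there is a constant $c$ such that, for every $L\ge1$ and all sufficiently large $n$,*
$$\mathbb E[\operatorname{er}(\mathcal A(n))]-\nu\ \le\ c\,\mathcal E(Ln)+e^{-n^a}.$$
*In particular, $\mathcal A$ activizes ERM on $P$. For regular $P$, the constant $c$ depends only on $v$ and $\theta$.*

**Corollary 1.** *Hanneke's conjecture holds for every class of finite star number and for intervals. For halfspaces, it holds on all distributions whose marginal is as in Lemma 2.*

We prove Theorem 1 in Section 4.4. Lemma 5 handles the event that a weighted minimizer has excess error above a threshold slightly below $n^{-1/2}$, and Lemma 8 handles the opposite event. Appendix D shows that the $o(\cdot)$ in Definition 1 cannot be replaced by any fixed rate.

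**Parameters.** There is a constant $D_0=D_0(v)\ge1$ such that, for every probability measure and every $\varrho\le1/2$, the class has a $\varrho$-cover whose members cut $\mathcal X$ into at most $\varrho^{-D_0}$ cells. This follows from the packing bound $e(v+1)(2e/\varrho)^v$ (Haussler, 1995), the bound $2^{v+1}$ on the dual VC dimension (Assouad, 1983), and Sauer's lemma. Set $m=\lfloor n/5\rfloor$, $D=11D_0+1$, and
$$\sigma=m^{-1/4},\qquad r=m^{-1/(2D+2)},\qquad t=r^{-1/(D+20)},\qquad \kappa=\frac{\sqrt r}{t^3},\qquad \tau=\frac{\kappa}{\sqrt m}.$$
A quantity is *negligible* if it is at most $m^{O(1)}e^{-\Omega(t)}$. An event is *likely* if its complement has negligible probability. All statements below are for sufficiently large $m$.

Fix a countable algebra that generates the measurable sets, and enumerate the corresponding classifiers. Also enumerate as $F_1,F_2,\dots$ the sets
$$\{x:\ h(x)=1\text{ for all }h\in B(f,s),\ \ h(x)=-1\text{ for all }h\in B(f',s)\},\tag{1}$$
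where $f,f'\in\mathcal C$ and $s>0$ is rational.

**Step 1: pilot.** Label $m$ points, and let $\hat\nu$ be the minimal empirical error over $\mathcal C$. If one of the first $m$ classifiers from the algebra has empirical error at most $\hat\nu-\sigma$, return it. Otherwise, if a constant classifier has empirical error at most $\hat\nu+\sigma$, return it.

If neither happens, let $V$ consist of the members of $\mathcal C$ with empirical error at most $\hat\nu+\sigma$. For $i\le m$, *accept* $F_i$ if the empirical mean of $Yh(X)\mathbf 1[X\in F_i]$ is at most $\sigma$ for every $h\in\mathcal C$. Let $G_i$ be $\operatorname{DIS}(V)$ with the accepted sets among $F_1,\dots,F_i$ removed.

Put $A_0=\mathcal X$. For $j\ge1$, let $A_j$ be the first of $G_0,\dots,G_m$ with mass at most $8^{-j}$. Let $J$ be the largest $j\le\log\log m$ for which $A_j$ exists. These sets are nested. Put $A_{J+1}=\emptyset$, and define the layers $T_j=A_j\setminus A_{j+1}$.

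**Step 2: weighted minimization.** Let $n_j=4^jm$ and $N=n_J$. For $0\le j\le J$, define the weight
$$w_j(x)=\sqrt{n_{\min(j,\ell)}}\qquad\text{for }x\in T_\ell .$$
A *sample with weight $w$* is a Poisson process on $\mathcal X\times\{-1,1\}$ with intensity $w^2P$. Its *score* is
$$S_\xi(h)=\sum_{(x,y)\in\xi}\frac{\mathbf 1[h(x)\ne y]}{w(x)} .$$
Draw $\xi_0$ with weight $w_0$. Obtain $\xi_j$ from $\xi_{j-1}$ by adding labeled points in $A_j$ at intensity $(n_j-n_{j-1})P$. Then $\xi_j$ has weight $w_j$. Let $f_j$ be the first minimizer of $S_{\xi_j}$ over $V$.

**Step 3: local simulation.** Fix a maximal subset of $V$ with pairwise distances greater than $r/8$, and call its members *anchors*. For an anchor $b$, define
$$\delta_b(x)=\inf\{d(h,b):h\in V,\ h(x)\ne b(x)\},\qquad U_b=\{x:\delta_b(x)\le r\},$$
with $\inf\emptyset=\infty$. Let $\beta_b$ be an independent Poisson process with intensity $Nu_bP$, where
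$$u_b(x,y)=\frac{\mathbf 1[y=b(x)]}{t^2\sqrt{N\max(r,\delta_b(x))}} .$$
For each $j$, take the first anchor $b$ within distance $r/8$ of $f_j$. Apply the procedure of Lemma 7 below to $\xi_j$ on $U_b$. Add the points of $\beta_b$ in $U_b$, which can be generated by labeling and thinning. Let $h_j$ be the first minimizer over $V\cap B(b,r)$ of the number of mistakes on the resulting sample.

**Step 4: validation.** For each $j$, label $\lceil rmt^9\rceil$ fresh points from $T_j\cap\{h_j\ne f_j\}$, unless this set is null. Use them to estimate
$$P(X\in T_j,\,h_j(X)\ne Y)-P(X\in T_j,\,f_j(X)\ne Y).$$
Let $g_j=f_j$ if the estimate exceeds $\tau/t$, and let $g_j=h_j$ otherwise. Return the classifier $g$ that equals $g_j$ on $T_j$.

If the budget runs out, the learner returns an arbitrary classifier. We analyze it without this cutoff, and then check that the cutoff is reached with negligible probability.

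### 4.1 The Pilot Sample

Call the pilot *good* if all empirical means in Step 1 are within $\sigma/4$ of their expectations. By the VC and Hoeffding inequalities, this is likely.

Suppose that the pilot is good. Any classifier returned by the first test has error less than $\nu$. If the Bayes risk is less than $\nu$, then some fixed classifier from the algebra has error less than $\nu$, so the first test succeeds. Otherwise the first test fails, and a constant passes the second test exactly when it is optimal. This proves the bound in Theorem 1 for easy $P$.

From now on, $P$ is regular and not easy, so $\nu$ is the Bayes risk. Define
$$R^w(h)=\int w\,|\mu|\,\mathbf 1[h\mu<0]\,dP_X .$$
Write $R_F$ when $w=\mathbf 1_F$, and $R$ when $w=1$. Then $R(h)=\operatorname{er}(h)-\nu$. A good pilot gives $\mathcal C_{\sigma/2}\subseteq V\subseteq\mathcal C_{2\sigma}$.

**Lemma 3.** *Fix $k\ge1$. If $m$ is large and the pilot is good, then $J\ge k$, and $R(h)=R_{A_k}(h)$ for all $h\in V$.*

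*Proof.* The $L_1(P_X)$ closure of $\mathcal C$ is compact, and $R$ is continuous on it. Let $z_1,z_2,\dots$ be dense in the zero set of $R$, and let $H=\bigcup_{i,i'}\{z_i\ne z_{i'}\}$. Then $\mu=0$ almost everywhere on $H$, and any two zeros of $R$ agree almost everywhere off $H$.

By compactness, the members of $\mathcal C_\varepsilon$ approach the zero set uniformly as $\varepsilon\to0$. Property (B) with $F=H^c$ therefore gives
$$P_X(\operatorname{DIS}(\mathcal C_\varepsilon)\setminus H)\to0.\tag{2}$$

Let $s$ be a small rational, and choose $f,f'\in\mathcal C$ within $s/2$ of $z_i,z_{i'}$. Since $z_i$ is a limit of members of $B(f,s)$, it equals $f$ almost everywhere off $\operatorname{DIS}(B(f,s))$. The same holds for $z_{i'}$ and $f'$. Hence the set (1) is contained in $\{z_i=1,\ z_{i'}=-1\}$ up to a null set. By (A), it misses at most $2\theta s$ of the mass of that set.

It follows that there is an index $I=I(k)$ such that those of $F_1,\dots,F_I$ on which $\mu$ vanishes cover $H$ up to mass $8^{-k}/2$.

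We have $\sup_{h\in\mathcal C}\int_{F}\mu h\,dP_X=\int_F|\mu|\,dP_X$ for every $F$. So for large $m$, a set among $F_1,\dots,F_I$ is accepted exactly when $\mu$ vanishes on it almost everywhere. Together with (2), this shows that $A_k=G_i$ for some $i\le I$, and that $\mu$ vanishes on $\operatorname{DIS}(V)\setminus A_k$.

Off $\operatorname{DIS}(V)$, all members of $V$ have the same excess error. It is zero because $\inf_VR=0$. ∎

The learner does not know for which $k$ the conclusion of Lemma 3 already holds. The deeper sets $A_j$ may wrongly omit points with $\mu\ne0$. We now fix $k\ge2$ and condition on a good pilot. All bounds are uniform over good pilots.

### 4.2 Bound on Large Excess Errors

The score of a sample with weight $w$ decomposes as
$$S_\xi(h)=\text{const}+R^w(h)+Z_\xi(h),\tag{3}$$
where $Z_\xi$ is centered. Let $Z_\xi^U$ be the centered contribution of the points in $U$. Oscillations are taken over $V$.

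Call the weights $w_j$ and the constant weights $\sqrt{n_j}$ *admissible*. Let $\hat h_{n_j}$ denote ERM over $V$ on a sample with constant weight $\sqrt{n_j}$. The covariance of $Z_\xi$ does not depend on the weight, and this permits the following coupling, proved in Appendix B.

**Lemma 4.** *For any fixed $U\subseteq\mathcal X$, samples on $U$ with all admissible weights can be coupled so that it is likely that $\operatorname{osc}(Z^U_\xi-Z^U_{\xi'})\le\kappa$ for every pair $\xi,\xi'$ of them.*

Put $\tau'=2\tau\log m$.

**Lemma 5.** *Up to a negligible term,*
$$\sum_{j=k}^J\mathbb E\Big[\big(R_{T_j}(f_j)+2\tau/t\big)\,\mathbf 1[R(f_j)>\tau']\Big]\le4\,\mathbb E\,R(\hat h_{n_{k-1}}).$$

*Proof.* Each term depends only on the law of one sample. We may therefore replace the joint law of the samples by the coupling of Lemma 4, and work on its likely event. Write $\hat h=\hat h_{n_{k-1}}$.

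For $j>k$, we have $R^{w_j}-R^{w_{j-1}}=\sqrt{n_{j-1}}\,R_{A_j}$. Lemma 1 gives
$$R_{A_j}(f_j)\le R_{A_j}(f_{j-1})+\kappa/\sqrt{n_{j-1}} .$$
By Lemma 3, $R^{w_k}=\sqrt{n_k}\,R$ on $V$. The same argument gives $R_{A_k}(f_k)\le R(\hat h)+\kappa/\sqrt{n_{k-1}}$. Summing,
$$\sum_{j=k}^JR_{T_j}(f_j)=R_{A_k}(f_k)+\sum_{j=k+1}^J\big(R_{A_j}(f_j)-R_{A_j}(f_{j-1})\big)\le R(\hat h)+2\tau.\tag{4}$$

Next compare $f_j$ directly with $\hat h$. On $V$, the penalty $W=R^{w_j}-\sqrt{n_{k-1}}\,R$ satisfies $\sqrt m\,R\le W\le\sqrt N\,R$. Since $\sqrt{N/m}\le\log m$, Lemma 1 gives
$$R(f_j)\le R(\hat h)\log m+\tau .$$

If $R(\hat h)\le\tau$, all the indicators in the statement vanish. Otherwise (4) bounds the sum by $R(\hat h)+2\tau+2(J+1)\tau/t\le4R(\hat h)$. ∎

### 4.3 Bound on Small Excess Errors

Below $\tau'$, an additive approximation is of no use, since the excess error of ERM may be smaller than every power of $1/m$. We compare laws multiplicatively instead.

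Write $\omega\preceq\omega'$ if, for all measurable $\varphi$ with values in $[0,1]$,
$$\mathbb E\varphi(\omega)\le C\,\mathbb E\varphi(\omega')+\text{negligible}.$$
Here $C$ is an absolute constant, and the negligible term does not depend on $\varphi$. This relation is preserved when the same Markov kernel is applied to both sides. It can be chained a bounded number of times.

**Lemma 6.** *Let $\omega$ and $\omega'$ be Poisson processes with finite intensities $(1+u)Q$ and $Q$. If $|u|\le1/t$ and $\int u^2dQ\le t^{-2}$, then $\omega\preceq\omega'$.*

*Proof.* The $t$th moment of the likelihood ratio is
$$\exp\int\big((1+u)^t-1-tu\big)\,dQ\le\exp\Big(t^2\int u^2dQ\Big)\le e .$$
Let $q=\mathbb E\varphi(\omega')$. Hölder's inequality gives $\mathbb E\varphi(\omega)\le e^{1/t}q^{1-1/t}\le5(q+e^{-t})$. ∎

Lemma 7 is an algorithmic version of Lemma 4 for small sets. We prove it in Appendix C.

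**Lemma 7.** *Fix $j$ and a set $U$ with $P_X(U)\le\theta r$. There is a procedure that takes the points of $\xi_j$ in $U$, requests fresh labels in $U$, and returns a sample $\omega$ on $U$ with the following properties.*

1. *We have $\omega\preceq\zeta$, where $\zeta$ is Poisson with intensity $NP$ on $U$.*
2. *It is likely that $\operatorname{osc}(Z_\omega^U-Z_{\xi_j}^U)\le\kappa$, where $\omega$ is scored and centered as a sample with weight $\sqrt N$.*
3. *It is likely that at most $m/t$ labels are requested.*

*The procedure does not need to know $\theta$.*

The added points $\beta_b$ are too few to change the law of the sample by more than a constant factor. They are nevertheless enough to keep the empirical minimizer close to $b$.

**Lemma 8.** *There is a constant $c_1=c_1(v,\theta)$ such that for every $j\le J$, up to a negligible term,*
$$\mathbb E\big[R_{T_j}(h_j)\,\mathbf 1[R(f_j)\le\tau']\big]\le c_1\,\mathbb E\,R_{T_j}(\hat h_N).$$

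*Proof.* For every anchor $b$, whether or not it is selected, we define a sample $\omega_b$ on all of $\mathcal X$. On $U_b$, run the procedure of Lemma 7. Off $U_b$, draw a sample with weight $\sqrt N$ that is coupled to $\xi_j$ by Lemma 4. These two parts are independent because $\xi_j$ is Poisson. Finally, add $\beta_b$. The learner generates only the restriction of $\omega_b$ to $U_b$, and only for the selected anchor.

*The law of $\omega_b$.* Property (A) gives $P_X(\delta_b\le s)\le\theta s$. Hence
$$N\int u_b^2\,dP\le t^{-4}\int_r^\infty\frac{P_X(\delta_b\le s)}{s^2}\,ds\le t^{-4}\big(\theta\log(1/r)+1\big)\le t^{-2}.$$
Also $u_b\le1/t$. Lemmas 6 and 7 show that
$$\omega_b\preceq\text{a sample with weight }\sqrt N.\tag{5}$$

*The location of its minimizer.* Score $\omega_b$ with weight $\sqrt N$. Then
$$S_{\omega_b}(h)=\text{const}+\sqrt N\,R(h)+\pi_b(h)+Z_b(h),\qquad \pi_b(h)=\sqrt N\int u_b\,\mathbf 1[h\ne b]\,dP,$$
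where $Z_b$ is the sum of the centered contributions of the three parts.

The intensity of $\beta_b$ has total mass at most $\sqrt{N/r}$. By inequality (8) of Appendix B, it is likely that its centered contribution has oscillation $O(\sqrt t\,(Nr)^{-1/4})\le\kappa$. So it is likely that
$$\operatorname{osc}(Z_b-Z_{\xi_j})\le3\kappa.\tag{6}$$

Suppose that $b$ is selected, that $R(f_j)\le\tau'$, and that (6) holds. Then $R(b)\le\tau'+r/8\le r/4$. Take $h\in V$ with $s=d(h,b)>r$. On $\{h\ne b\}$ we have $\delta_b\le s$, and
$$P\big(Y=b(X)\ne h(X)\big)=\tfrac12\big(s+R(h)-R(b)\big)\ge\tfrac38s .$$
Therefore
$$\pi_b(h)\ge\frac{3\sqrt s}{8t^2}\ge\frac{3\kappa t}{8},\qquad \pi_b(f_j)\le\frac{r/8}{t^2\sqrt r}=\frac{\kappa t}{8}.$$

Since $f_j$ minimizes (3) and $w_j\le\sqrt N$, we have $\sqrt N R(h)+Z_{\xi_j}(h)\ge Z_{\xi_j}(f_j)$. It follows that
$$S_{\omega_b}(h)-S_{\omega_b}(f_j)\ge\frac{\kappa t}{4}-\sqrt N\tau'-3\kappa\ge\kappa\Big(\frac t4-2\log^2m-3\Big)>0 .$$
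So every empirical minimizer over $V$ lies in $B(b,r)$. The members of $V\cap B(b,r)$ agree off $U_b$. Hence $h_j$ is exactly $\mathrm{ERM}_V(\omega_b)$, the output of ERM over $V$ on $\omega_b$.

*Summing over anchors.* There are $m^{O(1)}$ anchors. Up to negligible terms, the previous paragraph and (5) give
$$\begin{aligned}
\mathbb E\big[R_{T_j}(h_j)\mathbf 1[R(f_j)\le\tau']\big]
&\le\sum_b\mathbb E\big[R_{T_j}(\mathrm{ERM}_V(\omega_b))\,\mathbf 1[\mathrm{ERM}_V(\omega_b)\in B(b,r)]\big]\\
&\le C\sum_b\mathbb E\big[R_{T_j}(\hat h_N)\,\mathbf 1[\hat h_N\in B(b,r)]\big].
\end{aligned}$$

The anchors within distance $r$ of a given $h\in V$ agree outside a set of mass at most $\theta r$. Conditioned on that set, they are $1/(8\theta)$-separated. By the packing bound, there are at most $e(v+1)(16e\theta)^v$ of them. This proves the lemma. ∎

### 4.4 Proof of Theorem 1

Easy distributions were treated in Section 4.1, so we continue with a regular $P$.

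We first count labels. Step 1 uses $m$. Step 2 uses a Poisson number with mean at most $m+\sum_{j\ge1}4^j8^{-j}m=2m$. It is likely that Steps 3 and 4 use $o(m)$. So it is likely that the budget of $5m$ suffices.

In Step 4 we have $d(h_j,f_j)\le2r$. By Hoeffding's inequality, each estimate is accurate to within $\tau/t$ except with probability $2e^{-t/8}$. When it is accurate,
$$R_{T_j}(g_j)\le\min\{R_{T_j}(h_j),\ R_{T_j}(f_j)+2\tau/t\}.$$
We use the first bound when $R(f_j)\le\tau'$ and the second otherwise. By Lemma 3, the layers with $j<k$ contribute nothing. Lemmas 5 and 8 now give
$$\mathbb E\,R(g)\le4\,\mathbb E\,R(\hat h_{n_{k-1}})+c_1\,\mathbb E\,R(\hat h_N)+\text{negligible}.\tag{7}$$

It is likely that both samples on the right have at least $n_{k-1}/2$ points. By the VC inequality, it is also likely that ERM over $\mathcal C$ lands in $\mathcal C_{\sigma/2}\subseteq V$, in which case it coincides with ERM over $V$. So (7) is at most $(4+c_1)\,\mathcal E(n_{k-1}/2)$ plus a negligible term.

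Choose $k$ with $4^{k-1}\ge12L$, and average over the pilot. Since $t$ is a fixed power of $m$, this proves the stated bound with $c=4+c_1$.

Finally, let $\Lambda$ be as in Definition 1. For each $L$ there is a constant $n_L'$ such that
$$\Lambda_{\mathcal A}((c+1)\varepsilon)\le1+\max\{\Lambda(\varepsilon)/L,\ \log^{1/a}(1/\varepsilon),\ n_L'\}.$$
Divide by $\Lambda(\varepsilon)$, let $\varepsilon\to0$, and then let $L\to\infty$. ∎

## 5 Related Work

Balcan, Hanneke and Vaughan (2010) show that, without noise and for a known marginal, every passive learner for a VC class can be improved asymptotically. Hanneke (2012) removes the dependence on the marginal, constructs a passive learner that cannot be activized under noise, and states the conjecture studied here. Yang and Hanneke (2013) activize all passive learners under uniform classification noise. That assumption makes the optimal classifier unique up to null sets, so the difficulty in Example 1 does not arise.

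Agnostic active learning has mostly been analyzed through upper bounds, beginning with Balcan, Beygelzimer and Langford (2006) and Hanneke (2007). Our restriction to $\operatorname{DIS}(V)$ comes from this work. Hanneke and Yang (2015) introduce the star number and use it to describe minimax label complexities. Hanneke (2025) removes the disagreement coefficient from the leading term of the agnostic minimax bound. The resulting saving is a factor of order $\nu$, which is constant for a fixed noisy distribution. Hanneke and Xu (2025) classify the agnostic universal rates of passive ERM. None of these results gives an unbounded saving relative to the learning curve of ERM on each distribution.

Beygelzimer, Dasgupta and Langford (2009) weight examples by the inverse of the sampling rate, which preserves the mean of the empirical risk. Our square-root weights preserve its covariance instead. Matching Poisson counts to Gaussians cell by cell is standard in strong approximation and asymptotic equivalence (Komlós, Major and Tusnády, 1975; Brown et al., 2004). Securing a margin through a small change of measure resembles the isolation argument of Mulmuley, Vazirani and Vazirani (1987).

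## 6 Discussion

For classes of finite star number, active learning improves on ERM by an unbounded factor on every nontrivial distribution, whatever the noise. The proof uses the fact that ERM is a minimizer, through Lemmas 1 and 8. Some such property is needed, because arbitrary passive learners cannot be activized.

The result concerns labels only. Our learner uses unlimited unlabeled data and computation. It also returns classifiers outside $\mathcal C$, as Definition 1 allows, both for easy distributions and when it combines the layers. The argument does not cover halfspaces under arbitrary marginals, where property (A) can fail. It would be interesting to settle that case, and to determine whether $c$ can be taken close to $1$.

## A Proof of Lemma 2

**Finite star number.** Hanneke and Yang (2015) prove that in a class of star number $\mathfrak s$, under every probability measure, the disagreement region of a ball of radius $s$ has mass at most $\mathfrak s s$. Applying this to $P_X$ gives (A). Applying it to $P_X(\cdot\mid F)$ gives (B).

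In the other two cases, suppose that $P$ is not easy. Then both constants have excess error at least $2\varepsilon_0$ for some $\varepsilon_0>0$. So every member of $\mathcal C_{\varepsilon_0}$ assigns each label to a set of mass at least $\varepsilon_0$.

**Intervals.** We show that $\mathcal C_{\varepsilon_0}$ has finite star number. Consider $x_1<\dots<x_k$ and $h_0,\dots,h_k$ as in the definition. If $h_0$ contains one of the points, then at most two points can be removed individually, and at most two can be added individually. Thus $k\le4$. Otherwise $h_1,h_3,h_5,\dots$ are disjoint, so $k\le2/\varepsilon_0$.

**Halfspaces.** Write $h_z(x)=\operatorname{sign}(z\cdot\tilde x)$, where $\tilde x=(x,1)$ and $|z|=1$. Let $\Omega$ be the open convex set in the statement. Let $K$ be the compact set of parameters for which both labels have mass at least $\varepsilon_0$. Every hyperplane with parameter in $K$ meets $\Omega$.

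We claim that $d(h_z,h_{z'})\ge c_0|z-z'|$ on $K$ for some $c_0>0$. Otherwise, take sequences $z_i,z_i'$ along which the ratio tends to zero. After passing to a subsequence, both converge. Their limits define classifiers that agree almost everywhere on $\Omega$, so they have the same limit $z$. We may also assume that $(z_i'-z_i)/|z_i'-z_i|$ converges to a unit vector $q$ orthogonal to $z$.

Since $q$ is not a multiple of $z$, there is $x_0\in\Omega$ with $z\cdot\tilde x_0=0$ and $q\cdot\tilde x_0\ne0$. In a fixed neighborhood of $x_0$, the two classifiers then disagree on a slab of width of order $|z_i-z_i'|$. The density is bounded below there, which gives a contradiction.

By the claim, the disagreement region in (A) lies in $\{x:|z\cdot\tilde x|\le s|\tilde x|/c_0\}$. Its intersection with $\{i\le|x|<i+1\}$ has volume $O(s(i+2)^p)$, uniformly over $K$. Summing against $Ae^{-\alpha i}$ proves (A).

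For (B), it suffices to consider $s_i\to0$ and centers $z_i\to z\in K$. Let $x\in F\cap\Omega$ be a Lebesgue density point of $F$ with $z\cdot\tilde x\ne0$. Choose a small closed ball around $x$ that lies in $\Omega$, avoids the hyperplane of $z$, and has three quarters of its volume in $F$. For large $i$, the classifier $h_{z_i}$ is constant on this ball.

A halfspace that differs from $h_{z_i}$ at $x$ differs from it on half of the ball. It therefore differs on a subset of $F$ whose mass is bounded below independently of $i$. So $x$ eventually lies outside the disagreement region in (B). Dominated convergence finishes the proof. ∎

## B Proof of Lemma 4

We use two standard facts.

First, let $\xi$ be a Poisson process whose intensity $Q$ has total mass at most $m^2$. For a countable class of sets with bounded VC dimension, it is likely that every set $E$ in the class satisfies
$$|\xi(E)-Q(E)|\le C\big(\sqrt{tQ(E)}+t\big).\tag{8}$$
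This is the relative deviation bound of Vapnik and Chervonenkis (1974), applied conditionally on the number of points, together with Bernstein's inequality for that number.

Apply (8) to the sets $\{(x,y):h(x)\ne y=h'(x)\}$ within each $U\cap T_\ell$, where an admissible weight is constant. Sum over the $J+1$ layers. For $\rho\ge t/m$, it is then likely that
$$|Z^U_\xi(h)-Z^U_\xi(h')|\le t\sqrt\rho\quad\text{whenever }P_X(U\cap\{h\ne h'\})\le\rho.\tag{9}$$

Second, the approximation of Komlós, Major and Tusnády couples $M\sim\mathrm{Poisson}(\lambda)$ with $\Gamma\sim N(0,1)$ so that
$$\Pr\big(|M-\lambda-\sqrt\lambda\,\Gamma|>C\log(2+\lambda)+x\big)\le Ce^{-x/C}$$
for an absolute constant $C$ and all $x>0$. So for $\lambda\le m^2$, it is likely that
$$|M-\lambda-\sqrt\lambda\,\Gamma|\le t.\tag{10}$$

Now take an $r^2$-cover of $\mathcal C$. Partition $U\times\{-1,1\}$ according to the cover, the layer and the label. There are at most $r^{-D}$ cells.

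Give each cell $E$ an independent standard Gaussian $\Gamma_E$. For each admissible weight, draw the count in $E$ conditionally on $\Gamma_E$ as in (10). Then place that many points independently according to $P(\cdot\mid E)$. Each resulting sample has the correct law.

For $h\in V$, let $\tilde h$ be its representative in the cover. Let $\Gamma(h)$ be the sum of $\sqrt{P(E)}\,\Gamma_E$ over the cells on which $\tilde h$ errs. By (9) and (10), it is likely that all the samples satisfy
$$\sup_{h\in V}|Z^U_\xi(h)-\Gamma(h)|\le tr+r^{-D}\,t/\sqrt m=2tr .$$
Every pairwise difference then has oscillation at most $8tr\le\kappa$. ∎

## C Proof of Lemma 7

Assume $P_X(U)>0$, since otherwise there is nothing to do.

**The procedure.** Take a $t^{-11}$-cover of $\mathcal C$ under $P_X(\cdot\mid U)$. Partition $U\times\{-1,1\}$ according to the cover, the layer and the label. There are at most $t^D$ cells. For a cell $E$, let $p_E=P(E)$, let $w_E$ be the value of $w_j$ on $E$, and let $M_E=\xi_j(E)$.

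Label a fresh Poisson sample on $U$ with intensity $Nt^{D+9}P$. Let $\hat p_E$ be its count in $E$ divided by $Nt^{D+9}$. Call $E$ *heavy* if $\hat p_E\ge1/N$, and *light* otherwise.

On the light cells, let $\omega$ be a fresh Poisson sample with intensity $NP$, obtained by labeling in $U$ and discarding the other points.

For each heavy cell, draw $\Gamma_E$ given $M_E$ from the coupling (10) with $\lambda=w_E^2\hat p_E$. Then draw $M_E'$ given $\Gamma_E$ from the coupling with $\lambda=N\hat p_E$. Label a fresh stream of points from $U$, and put into $\omega$ the first $M_E'$ of them that fall in $E$.

**The estimates.** By Bernstein's inequality, it is likely that all light cells have $p_E\le2/N$ and that all heavy cells satisfy
$$p_E\ge\frac1{2N},\qquad \frac{N(\hat p_E-p_E)^2}{p_E}\le4t^{-D-8}.$$
Condition on such estimates. On heavy cells we then have $|\hat p_E/p_E-1|\le t^{-3}$. Summing over heavy cells and using the Cauchy–Schwarz inequality gives
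$$\sum_E\frac{N(\hat p_E-p_E)^2}{p_E}\le4t^{-8},\qquad \sum_E\sqrt N\,|\hat p_E-p_E|\le2t^{-4}\sqrt{\theta r}.\tag{11}$$

**Property 1.** By (11) and Lemma 6, the heavy counts satisfy $(M_E)\preceq\bigotimes_E\mathrm{Poisson}(w_E^2\hat p_E)$. The procedure maps the latter law to $\bigotimes_E\mathrm{Poisson}(N\hat p_E)$. A second application of Lemma 6 gives
$$(M_E')\preceq\bigotimes_E\mathrm{Poisson}(Np_E).$$
Given the counts, the points have exactly the laws $P(\cdot\mid E)$. The light cells are sampled exactly and independently. This proves the first property.

**Property 2.** Consider the event that every heavy cell satisfies
$$\Big|\frac{M_E'-N\hat p_E}{\sqrt N}-\frac{M_E-w_E^2\hat p_E}{w_E}\Big|\le\frac{2t}{\sqrt m}.$$
By (10), this event is likely when the $M_E$ have means $w_E^2\hat p_E$. By the comparison above, it is also likely under their true law. On the light cells, both counts have mean at most $2$, so the same bound is likely with $p_E$ in place of $\hat p_E$.

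Inequality (9) is likely for $\xi_j$, and by the first property it is likely for $\omega$. Apply it with $\rho=\theta rt^{-11}$, and use (11) to replace $\hat p_E$ by $p_E$. We obtain
$$\sup_{h\in V}|Z_\omega^U(h)-Z_{\xi_j}^U(h)|\le2t\sqrt{\theta rt^{-11}}+4t^{-4}\sqrt{\theta r}+\frac{2t^{D+1}}{\sqrt m}\le\frac\kappa2 .$$

**Property 3.** It is likely that the estimates and the light cells use $O(Nt^{D+9}\theta r)$ labels. It is also likely that $M_E'\le tNp_E$ for every heavy cell. In that case, it is likely that a stream of $\lceil t^3N\theta r\rceil$ points fills all heavy cells. Since $N\le m\log^2m$ and $rt^{D+9}=t^{-11}$, the total is at most $m/t$. ∎

## D The Saving Can Grow Arbitrarily Slowly

The following argument is standard. It applies the two-coin lower bound of Kääriäinen (2006) at infinitely many scales. It then uses Fatou's lemma to extract one distribution that is hard infinitely often, as in Antos and Lugosi (1998) and Nishihara, Lopez-Paz and Bottou (2016).

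**Proposition 1.** *Let $\mathcal C$ be the thresholds on $[0,1]$, and let $\phi(\varepsilon)$ increase to infinity as $\varepsilon$ decreases to $0$. For every active learner $\mathcal A$, there is a distribution such that, for every $c\ge1$,*
$$\limsup_{\varepsilon\to0}\ \phi(\varepsilon)\,\frac{\Lambda_{\mathcal A}(c\varepsilon)}{\Lambda_{\mathrm{ERM}}(\varepsilon)}=\infty .$$

*Proof.* Give mass $q_i=2\cdot4^{-i}$ to each point with a binary expansion of the form $0.z_1\dots z_{i-1}1$. Choose $\gamma_i\le1/4$ decreasing to zero so quickly that $q_i^2\phi(\varepsilon_i)\ge i$, where $\varepsilon_i=q_i\gamma_i/5$.

Draw fair bits $z_1,z_2,\dots$. Set $\mu(x_i)=(1-2z_i)\gamma_i$ at $x_i=0.z_1\dots z_{i-1}1$, and set $\mu=0$ elsewhere. Almost surely, the threshold at $0.z_1z_2\dots$ is Bayes optimal.

Flipping $z_i$ changes the law of any label by at most $6\gamma_i^2$ in Kullback–Leibler divergence. With a budget of $\lfloor1/(12\gamma_i^2)\rfloor$, the two transcripts are therefore within $1/2$ in total variation. For at least one value of $z_i$, the learner mislabels $x_i$ with probability at least $1/4$. Its expected excess error then exceeds $\varepsilon_i$.

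Thus $\Lambda_{\mathcal A}(\varepsilon_i)\ge q_i^2/(300\varepsilon_i^2)$ with probability at least $1/2$ over the bits. By Fatou's lemma, some sequence of bits satisfies this for infinitely many $i$. Since $\Lambda_{\mathrm{ERM}}(\varepsilon)=O(\varepsilon^{-2})$, taking $\varepsilon=\varepsilon_i/c$ proves the claim. ∎
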